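# Planar Ontology-Mediated Queries: Succinctness of Positive Rewritings via a Tight Monotone Bound for Grid Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the smallest monotone formulas deciding whether two opposite corners of the undirected $n\times n$ grid are connected have size $n^{\Theta(\log n)}$. The Karchmer–Wigderson lower bound therefore holds in the plane and, for suitable terminals, in every graph whose treewidth is polynomial in its number of vertices. The proof shows that two players need $\Theta(\log^2 n)$ bits of deterministic communication to find a place where their sequences cross. As an application, we classify ontology-mediated queries with OWL 2 QL ontologies of depth 1 and query graphs from any minor-closed class. The worst-case size of their positive existential rewritings is polynomial if the class has bounded treewidth, and $n^{\Theta(\log n)}$ otherwise. For the class of all graphs of treewidth at most $k$, the optimal degree of the polynomial is $\Theta(\log k)$.

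## 1 Introduction

### 1.1 Ontology-based data access

An ontology-mediated query (OMQ) $Q=(\mathcal T,q)$ couples a conjunctive query (CQ) $q$ with an ontology $\mathcal T$. When $\mathcal T$ is written in OWL 2 QL, the OMQ can be compiled into a *rewriting*, a query that a database engine runs directly on the data. For instance, under the axiom $\mathit{Course}(x)\to\exists y\,\mathit{taughtBy}(x,y)$, the CQ $\exists y\,\mathit{taughtBy}(x,y)$ becomes
$$\mathit{Course}(x)\lor\exists y\,\mathit{taughtBy}(x,y).$$
This rewriting is positive existential (PE), that is, a select-project-join-union query. Compilation is only useful if its output is short, so one wants to know which OMQs have short PE-rewritings.

### 1.2 Succinctness and planarity

Bienvenu, Kikot, Kontchakov, Podolskii and Zakharyaschev [2], extending [10], classified OMQs by the depth of the ontology and the shape of the CQ. In their classification, polynomial PE-rewritings are guaranteed in just one region: depth 1 and bounded treewidth. The restriction on depth is needed, since at depth 2 even path-shaped CQs require size $n^{\Omega(\log n)}$.

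The status of the restriction on treewidth is less clear. The lower bound at depth 1 encodes reachability in complete graphs, and so leaves room for larger classes of CQs with short rewritings. The first case to decide is that of planar CQs, because every minor-closed class of unbounded treewidth contains all planar graphs [15].

This leads to a basic question in circuit complexity. Karchmer and Wigderson [8] proved that connectivity needs monotone formulas of size $n^{\Omega(\log n)}$. *Is that still true in the plane?* Their proof, and the later ones by Grigni and Sipser [7] and Raz and McKenzie [13], use dense graphs in which paths can pass one another without meeting. We know of no published superpolynomial bound for planar graphs.

In the plane, two paths that swap places must meet. The communication problem behind this is the *crossing problem*, studied in connection with cake cutting by Brânzei and Nisan [3]. Alice and Bob each hold $n$ numbers less than $n$. Alice's sequence starts below Bob's and ends above it, and they must find a place where the order changes. Binary search takes $O(\log^2 n)$ bits.

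The closest available technique is the rank-based lifting of Pitassi and Robere [12], in the form given by de Rezende et al. [6]. With the degree bound of Buss and Pitassi [4], it applies to the harder problem in which only *upward* crossings are accepted. That offers another route to directed grids, and so to our planar OMQ bound, which we do not use. It cannot handle undirected grids: it also gives lower bounds for monotone span programs, and these compute undirected connectivity in linear size [9].

### 1.3 Results

Our main theorem says that binary search is an asymptotically optimal deterministic protocol for the crossing problem (Theorem 7). It follows that connectivity in the undirected $n\times n$ grid has monotone formula size $n^{\Theta(\log n)}$ (Theorem 9). By the grid-minor theorem, *every* graph of treewidth $k$ has two vertices whose connectivity needs size $k^{\Omega(\log k)}$ (Corollary 10).

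For OMQs of size at most $n$ with ontologies of depth 1, we obtain the following worst-case sizes of PE-rewritings (Theorems 11 and 12).

| Gaifman graph of the CQ | Bound in [2] | This paper |
|---|---|---|
| treewidth at most $k$ | polynomial for fixed $k$ | $n^{\Theta(\log k)}$ |
| planar | not considered | $n^{\Theta(\log n)}$ |
| in a minor-closed class of unbounded treewidth | $n^{\Omega(\log n)}$ for the class of all graphs | $n^{\Theta(\log n)}$ for each such class |

As in [2], rewritings contain no constants, and the ontology may grow with the query. We prove no lower bounds for rewritings with negation.

The proof of the main theorem borrows two ideas. From the fork game [7] we take an adversary that indexes both players' inputs by one dense set and restores its density by giving up positions. From [13] we take the pruning of small fibres. The new ingredient is a hierarchy of vertical shifts. A shift makes a discarded piece of one sequence pass clear of the other, whatever the two pieces contain. The players can spend bits to pin the shifts down, so these are restored in turn by larger shifts, used geometrically less often.

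Section 2 collects definitions and known results. Section 3 translates between OMQs of depth 1 and reachability. Section 4, which is independent of OMQs, analyses the crossing problem. Section 5 derives the size bounds.

## 2 Ontology-mediated queries and monotone formulas

Logarithms are to base 2. We use the definitions of [2], including its shorthand axioms $A(x)\to\exists y\,(\dots\wedge\dots)$. An ontology has *depth 1* if it entails no reflexivity statement and its chase creates labelled nulls, but only as immediate successors of constants. The *Gaifman graph* of a CQ has the variables as vertices and joins those that share an atom. The treewidth of a CQ is that of its Gaifman graph.

A *PE-rewriting* of $Q$ is a constant-free formula, built from atoms and equalities by $\wedge$, $\vee$ and $\exists$, that returns the certain answers to $Q$ on every data instance. Axioms with $\bot$ only add a disjunct of polynomial size, and are ignored.

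The *primitive evaluation function* $f^\vartriangle_Q$ has one input for each predicate. The inputs specify a data instance with the single constant $a$, and the output says whether $Q$ holds there, with all answer variables set to $a$.

**Fact A** ([2, Section 4.2]). *A PE-rewriting $q'$ of $Q$ yields a monotone formula of size $O(|q'|)$ for $f^\vartriangle_Q$.*

At depth 1, a tree witness has a single internal variable, is determined by it, and covers exactly the atoms containing it [2, Section 5.2]. Let $W$ be the set of these variables. The *tree-witness function* $f^\triangledown_Q$ has an input $p_\varphi$ for each atom $\varphi$ of $q$ and an input $p_z$ for each $z\in W$. It returns 1 iff there is $Z\subseteq W$ such that

- no two variables of $Z$ share an atom;
- $p_z=1$ for all $z\in Z$;
- every atom $\varphi$ with $p_\varphi=0$ contains a variable of $Z$.

**Fact B** ([2, Sections 3 and 4.1]). *A monotone formula $\Phi$ for $f^\triangledown_Q$ yields a PE-rewriting of $Q$ of size $|\Phi|\cdot|Q|^{O(1)}$.*

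In the *game for* a non-constant monotone function $f$, Alice holds $x\in f^{-1}(1)$ and Bob holds $y\in f^{-1}(0)$. They must find an index $j$ with $x_j=1$ and $y_j=0$. All our protocols are deterministic. We use their *rectangle property*: if the input pairs $(x,y)$ and $(x',y')$ reach a node of the protocol tree, then so does $(x,y')$.

**Fact C** ([8, 16]). *The communication complexity of the game for $f$ equals the least depth of a monotone formula for $f$ with binary gates. This depth is $\Theta(\log s)$, where $s$ is the least size of such a formula.*

Let $G$ be a directed graph with distinct terminals $s$ and $t$. The function $\mathrm{Reach}_G$ has one input for each arc and says whether the selected arcs contain a path from $s$ to $t$. For undirected $G$, we define $\mathrm{Conn}_G$ in the same way, with one input for each edge. We write $\mathrm{Grid}_n$ for $\mathrm{Conn}_G$ when $G$ is the $n\times n$ grid and the terminals are opposite corners.

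## 3 OMQs of depth 1 and reachability

The two propositions below refine the correspondence in [2] between depth 1 and branching programs, so that it respects the shape of the graph.

**Proposition 1.** *Let $G=(V,E)$ be a directed graph with terminals $s,t$ and no loops or isolated vertices. There is an OMQ $Q_G$ of size polynomial in $|G|$, with an ontology of depth 1, whose Gaifman graph is $G$ with every arc subdivided once. Any PE-rewriting $q'$ of $Q_G$ yields a monotone formula of size $O(|q'|)$ for $\mathrm{Reach}_G$.*

*Proof.* The ontology has two axioms:
$$A(x)\to\exists y\,\Big(B(y)\wedge R(y,x)\wedge\bigwedge_{e\in E}R_e(y,x)\Big),\qquad A(x)\to\exists y\,\Big(R(x,y)\wedge\bigwedge_{e\in E}R_e(x,y)\Big).$$
Its depth is 1, as $A$ is never derived for a null. The Boolean CQ is
$$B(z_s)\wedge A(z_t)\wedge\bigwedge_{e=(u,v)\in E}\big(R(z_u,z_e)\wedge R_e(z_v,z_e)\big).$$

For $F\subseteq E$, take the data instance $\{A(a),R(a,a)\}\cup\{R_e(a,a)\mid e\in F\}$. Adding witnesses $w_1$ and $w_2$ for the two axioms gives a universal model. No binary atom leaves $w_2$, so a homomorphism from the CQ sends each $z_v$ to $a$ or $w_1$. The set $C=\{v\mid z_v\mapsto w_1\}$ must contain $s$ but not $t$.

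Given such a set $C$, consider an arc $e=(u,v)$.

- If $v\in C$, we can map $z_e$ to $a$.
- If $u,v\notin C$, we can map $z_e$ to $w_2$.
- If $u\in C$ and $v\notin C$, then $z_e$ has to go to $a$, which is possible iff $e\in F$.

So the OMQ holds iff $F$ contains all arcs leaving some such $C$, that is, iff $E\setminus F$ contains no path from $s$ to $t$. Hence the dual of $\mathrm{Reach}_G$ is a subfunction of $f^\vartriangle_{Q_G}$. Apply Fact A and dualise the formula. ∎

**Proposition 2.** *Let $Q$ have an ontology of depth 1 and a CQ with $N$ variables and treewidth at most $k$. Suppose that $\mathrm{Reach}_G$ has a monotone formula of size at most $M$ whenever $G$ has at most $2N$ vertices and its underlying graph has treewidth at most $2k+1$. Then $Q$ has a PE-rewriting of size $M\cdot|Q|^{O(1)}$.*

*Proof.* An atom $\varphi$ with no variable in $W$ contributes a conjunct $p_\varphi$ to $f^\triangledown_Q$. The remaining conditions on $Z$ form a 2-CNF over $W$ with these clauses:

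- $\neg z\vee\neg z'$, for distinct $z,z'$ sharing an atom;
- $\neg z$, if $p_z=0$;
- the disjunction of the variables of $W$ in $\varphi$, if $p_\varphi=0$.

In the implication graph, a clause $l\vee l'$ (possibly with $l=l'$) gives the arcs $\neg l\to l'$ and $\neg l'\to l$. The 2-CNF is satisfiable iff, for every $z$, one of $z$ and $\neg z$ is unreachable from the other [1].

Let $G$ contain the arcs of all potential clauses. Take a tree decomposition of the CQ, replace each $z\in W$ by its two literals, and drop the other variables. This shows that $G$ has treewidth at most $2k+1$.

Unreachability is computed by the dual of a reachability formula, whose inputs say that arcs are absent. Absence of an arc is either the constant 0 or a conjunction of inputs of $f^\triangledown_Q$. Thus $f^\triangledown_Q$ has a monotone formula of size $M\cdot|Q|^{O(1)}$, and Fact B applies. ∎

## 4 Crossings and communication complexity

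### 4.1 From grids to crossings

In the game $\mathrm{Cross}(\ell,K)$, Alice holds $a$ and Bob holds $b$, both in $\{0,\dots,K-1\}^\ell$. The *sign* at a position $p\in\{1,\dots,\ell\}$ is $+$ if $a_p>b_p$, and $-$ otherwise. The sign at $0$ is $-$, and the sign at $\ell+1$ is $+$. The players must output some $p$ such that the signs at $p$ and $p+1$ differ. Either direction of change is accepted.

**Lemma 3.** *If $n>4K(\ell+1)$, then a monotone formula of depth $d$ for $\mathrm{Grid}_n$ gives a $d$-bit protocol for $\mathrm{Cross}(\ell,K)$.*

*Proof.* Put $M=4K$ and consider the grid $\{0,\dots,(\ell+1)M\}\times\{0,\dots,M\}$, with terminals $(0,0)$ and $((\ell+1)M,M)$. Its connectivity function is a subfunction of $\mathrm{Grid}_n$, so its game has a $d$-bit protocol.

Set $a_0=b_0=b_{\ell+1}=0$ and $a_{\ell+1}=K$. Let $f$ and $g$ be the piecewise linear interpolations of $f(pM)=4a_p$ and $g(pM)=4b_p+2$. The slopes of $f$ lie in $[-1,1]$.

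Alice selects the path that goes from $(c,\lfloor f(c)\rfloor)$ to $(c+1,\lfloor f(c+1)\rfloor)$ through $(c+1,\lfloor f(c)\rfloor)$, for each $c$. It joins the terminals, and each of its vertices $(c,y)$ satisfies $|y-f(c)|<2$.

Bob calls $(c,y)$ *low* if $y<g(c)$, and selects all edges except those with exactly one low end. The first terminal is low and the second is not, so his edges do not connect them.

The protocol finds an edge of Alice's path with exactly one low end. The players output $p$ such that this edge lies in the strip $pM\le c\le(p+1)M$. If the signs at $p$ and $p+1$ were equal, we would have $f-g\ge2$ throughout the strip, or $f-g\le-2$ throughout it. Then none or all of Alice's vertices in the strip would be low, a contradiction. ∎

### 4.2 Thick sets

Let $V$ be a finite set of variables, each with a finite range and a *band* in $\{0,\dots,I\}$. For $X\subseteq V$, let $\Omega_X$ be the set of assignments to $X$, and $X^{\le b}$ the set of variables of $X$ with band at most $b$.

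Let $x\in S\subseteq\Omega_V$. The *$X$-fibre* of $x$ consists of the points of $S$ that agree with $x$ outside $X$. Its *codimension* is
$$c_x(X)=\log\frac{|\Omega_X|}{|X\text{-fibre of }x|}.$$
For $\delta=(\delta_0,\dots,\delta_I)$, we call $S$ *$\delta$-thick* if it is non-empty and $c_x(V^{\le b})\le\delta_b$ for all $x\in S$ and all $b$.

At most points, codimension is nearly monotone and nearly subadditive.

**Lemma 4.** *Let $x$ be uniformly distributed in $S$, and let $m>0$. For fixed $X$ and $Y$, each of the following fails with probability at most $2^{-m}$:*

(i) $c_x(X)\le c_x(Y)+m$, *where* $X\subseteq Y$;

(ii) $c_x(X\cup Y)\le c_x(X)+c_x(Y)+m$, *where* $X\cap Y=\emptyset$.

*Proof.* (i) A $Y$-fibre $F$ splits into at most $|\Omega_{Y\setminus X}|$ many $X$-fibres. The inequality fails only on those of size less than $2^{-m}|F|/|\Omega_{Y\setminus X}|$. Together they have at most $2^{-m}|F|$ points.

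(ii) View an $(X\cup Y)$-fibre $F$ as a subset of $\Omega_X\times\Omega_Y$, with row sizes $r_u$ and column sizes $s_v$. At $x=(u,v)$ we have
$$c_x(X\cup Y)-c_x(X)-c_x(Y)=\log(r_us_v/|F|).$$
Since $\sum_{(u,v)\in F}r_us_v\le|F|^2$, the mean of $r_us_v/|F|$ over $F$ is at most 1. Apply Markov's inequality. ∎

The next lemma keeps the variables in $N$, forgets those in $L$, and fixes those in $P$.

**Lemma 5.** *Let $V$ be the disjoint union of $N$, $L$ and $P$. Let $G\subseteq S$ with $|G|\ge\varepsilon|S|>0$. Suppose that, with codimensions taken in $S$,*
$$c_x(N^{\le b}\cup L)-c_x(L)\le f_b\qquad\text{for all }x\in G\text{ and all }b.$$
*Then, for some $z\in\Omega_P$, the set $G_z=\{x|_N : x\in G,\ x|_P=z\}\subseteq\Omega_N$ has a $\delta'$-thick subset, where $\delta'_b=f_b+\log((I+1)/\varepsilon)$.*

*Proof.* Choose $z$ such that $S_z=\{x\in S: x|_P=z\}$ is non-empty and $|G\cap S_z|\ge\varepsilon|S_z|$. Let $\pi$ be the distribution of $x|_N$ for uniform $x\in S_z$. Then $\pi(G_z)\ge\varepsilon$.

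A *$b$-cell* is the set of all points of $\Omega_N$ with given values outside $N^{\le b}$. If $x\in G\cap S_z$ and $u=x|_N$ lies in the $b$-cell $C$, then
$$\frac{\pi(u)}{\pi(C)}=\frac{|L\text{-fibre of }x|}{|(N^{\le b}\cup L)\text{-fibre of }x|}\le\frac{2^{f_b}}{|C|}.$$

Start from $G_z$. As long as some $b$-cell $C$ contains at least one but fewer than $2^{-f_b}|C|\,\varepsilon/(I+1)$ of the remaining points, delete these points. Such a deletion removes mass less than $\pi(C)\,\varepsilon/(I+1)$. Each cell is used at most once, and for each $b$ the $b$-cells are disjoint. So the total mass removed is less than $\varepsilon$. What remains is non-empty and $\delta'$-thick. ∎

### 4.3 The hard sequences

Fix $I\ge5$ and put $m=2^I$. There are $m-1$ *levels* $r=1,\dots,m-1$. Level $r$ has *band* $i$ if $r\equiv2^{i-1}\pmod{2^i}$. The bands of the levels thus read $1,2,1,3,1,2,1,\dots$, and band $i\in\{1,\dots,I\}$ occurs $m/2^i$ times. For $1\le i\le I$ and $0\le b\le I$, set
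$$h_i=\min(4^i,m),\qquad \log q_0=32m,\qquad \log q_i=\frac{32m\,2^i}{h_i},\qquad U_0=1,\qquad U_{b+1}=m\,q_bU_b.$$

**Positions.** A *position* is a word with one digit for each level. At a level of band $i$, the digit lies in $\{0,\dots,2h_i\}$. We order the positions lexicographically and number them $1,\dots,\ell$. Then
$$\log\ell\le\sum_{i\ge1}\frac m{2^i}(2i+2)\le6m.\tag{1}$$

An even digit has *type* 0, and the digit $2j-1$ has type $j$. So the digits, in increasing order, have types $0,1,0,2,0,\dots,0,h_i,0$. The type of a word of digits is the word of their types.

For a type $\tau$ of length $r$, a *$\tau$-block* is the interval of positions that extend one given $r$-digit word of type $\tau$. Distinct $\tau$-blocks are never adjacent. Indeed, the first digits at which their words differ are both even, and an odd digit lies between them.

**Variables.** Each position $p$ has a variable $y_p$ of band 0. Each type $\tau$ of length $r\ge1$ with a non-zero last letter has a *shift variable* $g_\tau$, whose band is that of level $r$. A variable of band $b$ ranges over $\{0,\dots,q_b-1\}$ and has *weight* $U_b$.

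Position $p$ *depends* on $y_p$ and on those $g_\tau$ for which $\tau$ is a prefix of the type of $p$. An assignment $x$ defines a sequence $\gamma_x$, where $\gamma_x(p)$ is the weighted sum of the values of the variables on which $p$ depends. If $x$ is partial, we sum over the assigned variables only.

A position depends on at most $m$ variables, and one of band $b$ contributes less than $U_{b+1}/m$. Hence, for $1\le i\le I+1$,
$$\text{the variables of bands below }i\text{ contribute a total in }[0,U_i)\text{ to }\gamma_x(p).\tag{2}$$
In particular, $\gamma_x$ is an input to $\mathrm{Cross}(\ell,K)$ for $K=U_{I+1}$. As $\log q_i=32\max(2^{I-i},2^i)$, we have
$$\log K\le I(I+1)+32m+96m\le130m.\tag{3}$$

Let $V(\tau)$ consist of the $y_p$ with $p$ in a $\tau$-block and the $g_{\tau'}$ with $\tau'$ a proper extension of $\tau$. If level $|\tau|+1$ has band $i$ and $h=h_i$, then
$$V(\tau)=\{g_{\tau1},\dots,g_{\tau h}\}\sqcup V(\tau0)\sqcup V(\tau1)\sqcup\dots\sqcup V(\tau h).$$

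**Budgets.** Put $\delta^0=(0,\dots,0)$. If level $r$ has band $i$, put
$$\delta^r_b=\begin{cases}\delta^{r-1}_b/2+5m&\text{if }b=i-1,\\ \delta^{r-1}_b+5m&\text{otherwise.}\end{cases}$$
Then
$$\delta^r_b\le20m\,2^b\qquad\text{for all }r\text{ and }b.\tag{4}$$
Indeed, for $b<I$, every increment is halved once in each subsequent stretch of $2^{b+1}$ levels. So the total is at most $5m\,2^{b+1}(1+\frac12+\cdots)$. For $b=I$, it is at most $5m^2$.

### 4.4 The adversary

Fix a protocol for $\mathrm{Cross}(\ell,K)$ in which every run has exactly $m(m-1)$ bits. An *$r$-configuration* consists of

- a type $\tau$ of length $r$; the positions in $\tau$-blocks are called *active*;
- a sign $\sigma_p$ for each inactive $p\in\{0,\dots,\ell+1\}$;
- a $\delta^r$-thick set $S\subseteq\Omega_{V(\tau)}$;
- maps $\alpha$ and $\beta$ from $S$ to inputs of Alice and Bob;
- a node $\nu$ of depth $rm$ in the protocol tree.

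For all $x,x'\in S$, we require the following.

**(C1)** The pair $(\alpha(x),\beta(x'))$ reaches $\nu$.

**(C2)** The sign of this pair at an inactive $p$ is $\sigma_p$. At an active $p$, it is $+$ iff $\gamma_x(p)>\gamma_{x'}(p)$.

**(C3)** If $p$ and $p+1$ are both inactive, then $\sigma_p=\sigma_{p+1}$.

There is a 0-configuration: take the empty type, all assignments, $\alpha(x)=\beta(x)=\gamma_x$, and the root.

**Lemma 6.** *Let $1\le r\le m-1$. If there is an $(r-1)$-configuration, then there is an $r$-configuration.*

*Proof.* Let $(\tau,\sigma,S,\alpha,\beta,\nu)$ be the given configuration, and $i$ the band of level $r$. Write
$$h=h_i,\quad\delta=\delta^{r-1},\quad V=V(\tau),\quad V_j=V(\tau j),\quad L_j=V_j^{\le i-1},\quad\Gamma=\{g_{\tau1},\dots,g_{\tau h}\}.$$

*Step 1: raising.* Let $1\le j\le h$. Each $\tau$-block contains exactly one $\tau j$-block and has an inactive neighbour on either side. Within each $\tau$-block, give the positions before the $\tau j$-block the sign of the left neighbour. Give the positions after it the sign of the right neighbour. Call these the *$j$-signs*, and let $Y_j$ be the set of $y_p$ such that $p$ has $j$-sign $+$.

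A point $x\in S$ is *$j$-raisable* if, for some integer $\lambda\ge1$, adding $\lambda$ to all variables of $Y_j$ gives a point of $S$. If $Y_j$ is empty, this always holds.

Otherwise, fix a $V^{\le0}$-fibre $F$, and let $w\le\ell$ be the number of active positions. The cube $\{0,\dots,q_0-1\}^w$ splits into maximal arithmetic progressions whose difference is the indicator vector of $Y_j$. The first point of each has a zero coordinate, so there are at most $wq_0^{w-1}$ of them. In each progression, only the last point of $F$ can fail to be $j$-raisable. Since $|F|\ge2^{-\delta_0}q_0^w$, the fraction of such points in $F$ is at most $\ell\,2^{\delta_0}/q_0$. By (1) and (4), this is at most $2^{-6m}$.

*Step 2: good points.* Call $x\in S$ *good* if, for all $1\le j\le h$ and $0\le b\le I$, it is $j$-raisable and satisfies
$$c_x(\Gamma)\le\delta_i+m,\tag{5}$$
$$c_x(V_j^{\le b})\le\delta_b+m,\qquad c_x(V_0^{\le b})\le\delta_b+m,\tag{6}$$
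$$c_x(L_0\cup L_j)\le\delta_{i-1}+m,\tag{7}$$
$$c_x(V_0^{\le b}\cup L_j)-c_x(L_j)\le c_x(V_0^{\le b})+m.\tag{8}$$
These are at most $3m^2$ inequalities, and each fails on at most a $2^{-m}$ fraction of $S$. For (5)–(7), this follows from thickness and Lemma 4(i). For (8), it is Lemma 4(ii). As $m\ge32$, at least half of $S$ is good.

*Step 3: twins.* Let $x$ be good. By (4) and (5),
$$c_x(\Gamma)<32m\,2^i=\log|\Omega_\Gamma|.$$
So $S$ has a point $\tilde x\ne x$ that agrees with $x$ outside $\Gamma$. Choose $j$ with $\tilde x(g_{\tau j})\ne x(g_{\tau j})$. We assign to $x$ a *mode*, a *twin* $x^*\in S$, and sets $N$ and $L$.

- **Keep mode**, if $c_x(L_j)\le(\delta_{i-1}+m)/2$. Let $x^*$ witness that $x$ is $j$-raisable. Put $N=V_j$ and $L=\emptyset$.
- **Discard mode**, otherwise. Put $x^*=\tilde x$, $N=V_0$ and $L=L_j$.

In both modes, $x^*$ agrees with $x$ on $N$, and
$$c_x(N^{\le b}\cup L)-c_x(L)\le\begin{cases}(\delta_{i-1}+m)/2&\text{if }b=i-1,\\ \delta_b+2m&\text{otherwise.}\end{cases}\tag{9}$$
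In keep mode, this follows from the definition of the mode and (6). In discard mode, the first line follows from (7) and $c_x(L_j)>(\delta_{i-1}+m)/2$, and the second from (8) and (6).

*Step 4: the new set.* For each good $x$, record

- the index $j$ and the mode;
- the vector $\rho\in\{+,-\}^h$ with $\rho_l=+$ iff $x^*(g_{\tau l})>x(g_{\tau l})$;
- the node $\nu'$ of depth $rm$ reached by $(\alpha(x^*),\beta(x))$.

By (C1), $\nu'$ is a descendant of $\nu$. Since $h\le m$, there are at most $2m\cdot4^m$ records. Let $G$ be the set of good points with the most frequent record, so that $|G|\ge\varepsilon|S|$ for $\varepsilon=1/(4m\cdot4^m)$. The sets $N$ and $L$ are the same throughout $G$. Put $P=V\setminus(N\cup L)$, and note that $\Gamma\subseteq P$.

We have $\log((I+1)/\varepsilon)\le3m$. Therefore (9) and Lemma 5 give $z\in\Omega_P$ and a $\delta^r$-thick set $S'\subseteq G_z$. For each $u\in S'$, choose $x_u\in G$ that extends both $u$ and $z$, and define
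$$\alpha'(u)=\alpha(x_u^*),\qquad\beta'(u)=\beta(x_u).$$
Every pair $(\alpha'(u),\beta'(u))$ reaches $\nu'$. The rectangle property now gives (C1).

*Step 5: the new signs.* Positions that were inactive keep their signs. At a formerly active position $p$, the sign of $(\alpha'(u),\beta'(v))$ is $+$ iff
$$\Delta(p)=\gamma_{x_u^*}(p)-\gamma_{x_v}(p)>0.$$

In keep mode, the new type is $\tau j$.

- If $p$ lies in a $\tau j$-block, then $\Delta(p)=\gamma_u(p)-\gamma_v(p)$, because $g_{\tau j}$ is fixed by $z$.
- Otherwise, all variables of $V$ on which $p$ depends are in $P$. So $\Delta(p)>0$ if $y_p\in Y_j$, and $\Delta(p)=0$ if not. The sign at $p$ is its $j$-sign.

This proves (C2), and (C3) holds by the definition of the $j$-signs.

In discard mode, the new type is $\tau0$.

- If $p$ lies in a $\tau0$-block, it depends on no variable of $\Gamma$, and $\Delta(p)=\gamma_u(p)-\gamma_v(p)$.
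- If $p$ lies in a $\tau l$-block with $l\notin\{0,j\}$, then $V_l\subseteq P$. Hence $\Delta(p)=U_i\big(x_u^*(g_{\tau l})-z(g_{\tau l})\big)$, and the sign is $\rho_l$.
- If $p$ lies in a $\tau j$-block, then $\Delta(p)=U_i\big(x_u^*(g_{\tau j})-z(g_{\tau j})\big)+\eta$, where $\eta$ comes from the variables of $L_j$. The first term is a non-zero multiple of $U_i$, and $|\eta|<U_i$ by (2). So the sign is $\rho_j$.

This proves (C2). Each newly inactive block has a constant sign and lies between two $\tau0$-blocks, which are active. So (C3) holds too. ∎

**Theorem 7.** *The deterministic communication complexity of $\mathrm{Cross}(n,n)$ is $\Theta(\log^2n)$.*

*Proof.* Binary search gives the upper bound. For the lower bound, take $m$, $\ell$ and $K$ as in Section 4.3, and suppose that $\mathrm{Cross}(\ell,K)$ has a protocol with at most $m(m-1)$ bits. Pad all runs to this length. Lemma 6 yields an $(m-1)$-configuration. Its node is a leaf, with some output $p$.

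By (C2) and (C3), one of $p$ and $p+1$ is active, say $p'$. The blocks are now single positions, no two of them adjacent, so the other one is inactive and has a fixed sign.

The set $V(\tau)$ contains only variables of band 0, and $S$ has density at least $2^{-20m}>1/q_0$ in $\Omega_{V(\tau)}$. So $y_{p'}$ is not constant on $S$. Taking $x=x'$ in (C2) gives the sign $-$ at $p'$, while taking $x(y_{p'})>x'(y_{p'})$ gives $+$. For one of these choices, the signs at $p$ and $p+1$ agree, and the output is wrong.

Hence more than $m(m-1)$ bits are needed. For large $n$, let $m$ be the greatest power of 2 with $130m\le\log n$. By (1) and (3), $\ell,K\le n$. Appending positions of sign $+$ reduces $\mathrm{Cross}(\ell,K)$ to $\mathrm{Cross}(n,n)$, and $m(m-1)=\Omega(\log^2n)$. ∎

## 5 The size of formulas and rewritings

All implied constants in this section are absolute.

### 5.1 Formulas for connectivity

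**Lemma 8.** *Let $G$ be a directed graph with $N$ vertices whose underlying graph has treewidth at most $k$, where $k\ge2$. Then $\mathrm{Reach}_G$ has a monotone formula of size $N^{O(\log k)}$.*

*Proof.* We may assume that the function is not constant. By Fact C, it suffices to give a protocol with $O(\log k\log N)$ bits. Alice fixes a simple path from $s$ to $t$ in her input. Bob colours a vertex black if it is reachable from $s$ in his input, and white otherwise. They look for an arc of the path that leads from black to white.

They maintain a subpath from a black vertex $u$ to a white vertex $v$, and a set $U$ containing its inner vertices. Both know $u$, $v$ and $U$. They start with the whole path and all vertices, and stop when Alice announces that the subpath is a single arc.

In each round, they take a fixed partition $U=U_1\sqcup X\sqcup U_2$ with $|X|\le k+1$, with $|U_1|,|U_2|\le\frac23|U|$, and with no arc between $U_1$ and $U_2$. One exists by the separator property of treewidth [14]. Alice picks a middle arc of the subpath. She names the last vertex $u'\in X\cup\{u\}$ before this arc and the first vertex $v'\in X\cup\{v\}$ after it, and Bob sends their colours. This takes $O(\log k)$ bits.

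One of $(u,u')$, $(u',v')$ and $(v',v)$ is a black–white pair, and they continue with it. In the first and third cases, the subpath loses at least half of its length. In the second, its inner vertices all lie in $U_1$ or all in $U_2$. Alice says which, and that set replaces $U$. So there are $O(\log N)$ rounds. ∎

Replacing each edge by two opposite arcs gives the same bound for $\mathrm{Conn}_G$.

**Theorem 9.** *The least depth of a monotone formula for $\mathrm{Grid}_n$ is $\Theta(\log^2n)$, and the least size is $n^{\Theta(\log n)}$.*

*Proof.* For the lower bound on depth, apply Lemma 3 with $\ell=K=\lfloor\sqrt n/3\rfloor$, and then Theorem 7. Lemma 8 gives the upper bound on size. Fact C converts between the two measures. ∎

**Corollary 10.** *Every undirected graph $G$ of sufficiently large treewidth $k$ has two terminals for which monotone formulas for $\mathrm{Conn}_G$ need size $k^{\Omega(\log k)}$.*

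*Proof.* By the theorem of Chekuri and Chuzhoy [5], $G$ has an $n\times n$ grid minor with $n=k^{\Omega(1)}$. Choose the terminals in the branch sets of two opposite corners. Setting contracted edges to 1 and deleted edges to 0 turns $\mathrm{Conn}_G$ into $\mathrm{Grid}_n$. ∎

By Lemma 8, this is tight up to a constant factor in the exponent for any family of graphs whose treewidth is polynomial in the number of vertices.

### 5.2 Rewritings for OMQs with ontologies of depth 1

**Theorem 11.** *For $k\ge2$, every OMQ $Q$ with an ontology of depth 1 and a CQ of treewidth at most $k$ has a PE-rewriting of size $|Q|^{O(\log k)}$. For every sufficiently large $k$, infinitely many such OMQs require size $|Q|^{\Omega(\log k)}$.*

*Proof.* The upper bound follows from Proposition 2 and Lemma 8.

For the lower bound, let $G$ have $\ell$ layers of $w$ vertices, all arcs from each layer to the next, and terminals in the first and last layers. By the fork-game bound of Grigni and Sipser [7] (see also [11]), $\mathrm{Reach}_G$ needs monotone depth $\Omega(\log w\log\ell)$ for all sufficiently large $w$ and $\ell$. Take $w=\lfloor k/2\rfloor$ and any $\ell\ge w$. The subdivision of $G$ has treewidth at most $k$, and $|Q_G|=\ell^{O(1)}$. Apply Fact C and Proposition 1. ∎

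For a class $\mathcal G$ of graphs, consider the OMQs of size at most $n$ whose ontology has depth 1 and whose Gaifman graph lies in $\mathcal G$. Let $\mathrm{PE}_{\mathcal G}(n)$ be the least number such that each of them has a PE-rewriting of at most that size.

**Theorem 12.** *Let $\mathcal G$ be closed under minors. If $\mathcal G$ has bounded treewidth, then $\mathrm{PE}_{\mathcal G}(n)$ is bounded by a polynomial. Otherwise, $\mathrm{PE}_{\mathcal G}(n)=n^{\Theta(\log n)}$. In particular, the latter holds for planar graphs.*

*Proof.* The first claim is due to [2]. It also follows from Theorem 11, as does the bound $n^{O(\log n)}$ for arbitrary graphs.

Suppose that $\mathcal G$ has unbounded treewidth. Graphs that exclude a fixed planar minor have bounded treewidth [15], so $\mathcal G$ contains every planar graph. Let $G$ be the $N\times N$ grid, with opposite corners as terminals and each edge replaced by two opposite arcs. The Gaifman graph of $Q_G$ is planar, and $|Q_G|\le n$ for some $N=n^{\Omega(1)}$. Identifying the inputs of opposite arcs turns $\mathrm{Reach}_G$ into $\mathrm{Grid}_N$. By Proposition 1 and Theorem 9, every PE-rewriting of $Q_G$ has size $N^{\Omega(\log N)}=n^{\Omega(\log n)}$. ∎

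## 6 Conclusions and open problems

Up to a constant factor in the exponent, planarity does not shorten monotone formulas for connectivity or PE-rewritings at depth 1. Among minor-closed classes of query graphs, bounded treewidth is therefore exactly the condition for polynomial PE-rewritings at depth 1. Three questions remain open.

1. Our hard sequences have a range at least as large as their length. What is the monotone formula size of connectivity in the $k\times\ell$ grid when $k$ is much smaller than $\ell$? In particular, do planar OMQs of depth 1 and treewidth $k$ have PE-rewritings of size $f(k)\cdot|Q|^{O(1)}$?
2. For a graph with $N$ vertices and treewidth $k$, our bounds are $k^{\Omega(\log k)}$ and $N^{O(\log k)}$. Which structural parameter determines the monotone formula size of connectivity up to a polynomial?
3. Do planar OMQs of depth 1 have polynomial-size first-order rewritings once negation is allowed?

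## References

[1] B. Aspvall, M. Plass, R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inf. Process. Lett.* 8, 1979.

[2] M. Bienvenu, S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. Ontology-mediated queries: combined complexity and succinctness of rewritings via circuit complexity. arXiv:1605.01207, 2016.

[3] S. Brânzei, N. Nisan. Communication complexity of cake cutting. *EC*, 2019.

[4] S. Buss, T. Pitassi. Good degree bounds on Nullstellensatz refutations of the induction principle. *J. Comput. Syst. Sci.* 57, 1998.

[5] C. Chekuri, J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM* 63, 2016.

[6] S. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. *FOCS*, 2020.

[7] M. Grigni, M. Sipser. Monotone separation of logarithmic space from logarithmic depth. *J. Comput. Syst. Sci.* 50, 1995.

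[8] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3, 1990.

[9] M. Karchmer, A. Wigderson. On span programs. *Structure in Complexity Theory*, 1993.

[10] S. Kikot, R. Kontchakov, V. Podolskii, M. Zakharyaschev. On the succinctness of query rewriting over OWL 2 QL ontologies with shallow chases. arXiv:1401.4420, 2014.

[11] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[12] T. Pitassi, R. Robere. Lifting Nullstellensatz to monotone span programs over any field. *STOC*, 2018.

[13] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.

[14] N. Robertson, P. Seymour. Graph minors II: algorithmic aspects of tree-width. *J. Algorithms* 7, 1986.

[15] N. Robertson, P. Seymour. Graph minors V: excluding a planar graph. *J. Combin. Theory Ser. B* 41, 1986.

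[16] I. Wegener. Relating monotone formula size and monotone depth of Boolean functions. *Inf. Process. Lett.* 16, 1983.
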